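# On the Number of Running Buffers for Partially Labeled Rearrangement on Narrow Tabletops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rearrangement of $n$ cylinders of unit diameter, in $k$ types, on a tabletop of width $w$. Objects of the same type are interchangeable. Each object is carried to a goal, directly or through an external buffer, and then stays there. With one type, $O(w)$ buffers suffice however long the tabletop is, and a single row needs none. We show that with two types a single row can require $\Omega(\log n/\log\log n)$ running buffers, although its dependency graph is a path. More generally, for $k\ge2$ and $n\ge(kw^2)^{1+\varepsilon}$ with $\varepsilon>0$ fixed, we construct instances that require $\Omega(kw\log n\cdot\min\{1,k/\log\log n\})$ running buffers. We also prove that $O(kw\log n)$ total buffers always suffice. In this range, the worst case of both objectives is therefore $\Theta(kw\log n)$ once $k\ge\log\log n$. For smaller $k$, a factor of $O(\log\log n)$ remains open. The two-type construction also gives Dyck words of length $N$ and re-pairing width $\Omega(\log N/\log\log N)$, a quadratic improvement on the bound of Chistikov and Vyalyi.

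## I. Introduction

Many surfaces on which robots rearrange objects are long and narrow, such as store displays, serving counters and conveyor sections. The objects on them usually come in a few types. A row of cans may hold two brands of soda, and any can may take any position meant for its brand. When the desired positions overlap the current ones, some cans must wait in storage outside the workspace, and a system designer has to decide how much storage to provide.

Gao, Feng and Yu [1] formalized this question through the *minimum running buffer* (MRB), the smallest possible peak number of objects in external storage. For $n$ interchangeable uniform cylinders, they proved that the worst-case MRB is $\Theta(\sqrt n)$. Their upper bound follows from the small separators of the dependency graph. On a tabletop of width $w$ the separators have size $O(w)$, and $O(w)$ buffers do suffice for interchangeable objects. One might then expect a fixed amount of storage to serve a fixed number of types on a tabletop of fixed width.

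We show that it does not. There are three contributions.

First, two types in a single row can force $\Omega(\log n/\log\log n)$ running buffers, whereas the same poses with one type need none.

Second, the cost of length multiplies the costs of width and of the number of types. For $k\ge2$ and $n\ge(kw^2)^{1+\varepsilon}$, an explicit instance needs
$$\Omega\Big(kw\log n\cdot\min\Big\{1,\frac{k}{\log\log n}\Big\}\Big)$$
running buffers.

Third, every instance has a plan in which only $O(kw\log n)$ objects ever visit a buffer. The lower bound is thus tight for $k\ge\log\log n$. All bounds on buffers refer to the external-buffer model of [1].

**Related work.** Han et al. [3] studied the total number of buffers for labeled objects. Running buffers were introduced in [1] and developed in [2]. The unlabeled lower bound for cylinders in these papers uses a workspace of growing width, and their other lower bound for cylinders uses a growing number of labels. Bereg and Dumitrescu [4] bounded the number of moves for discs in the plane. Objects with types appear in lattice rearrangement [5], where the start and goal arrangements occupy the same slots. We know of no earlier lower bound on MRB that grows with $n$ when $k$ and $w$ are fixed. Our one-type bound is included only for contrast. It is essentially the pathwidth bound for independent-set reconfiguration in [6].

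The closest combinatorial work is by Chistikov and Vyalyi [7]. They erase a Dyck word of length $N$ one pair of brackets at a time, keeping the erased set a union of few intervals. They show that $O(\log N)$ intervals suffice, and that certain recursively built words need $\Omega(\sqrt{\log N/\log\log N})$. We reduce rearrangement to a vector version of this game that tolerates some imbalance. Our analysis uses a Haar expansion and sums one inequality per scale, two devices familiar from discrepancy theory [11]. Our upper bound combines the sphere parametrization of necklace cuts [8] with Gromov's extension of the Borsuk–Ulam theorem [9], [10].

**Paper organization.** Sec. II defines the problem. Sec. III relates plans to orderings of poses and to the erasure of words. Sec. IV proves the bounds, and Sec. V discusses what remains open.

## II. Preliminaries

### A. Partially Labeled Rearrangement with External Buffers

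The workspace is a horizontal strip of width $w\ge1$ and arbitrary length. Objects are represented by their footprints, which are discs of diameter $1$. Two poses *overlap* if their interiors meet.

An instance has $n$ pairwise non-overlapping *starts* and $n$ pairwise non-overlapping *goals*. Every pose has one of at most $k$ types, and each type $c$ has the same number $n_c$ of starts and goals. Initially, each start holds an object of its type.

As in [1], a pick-n-place carries an object from its start to a goal, from its start to a buffer, or from a buffer to a goal. The goal must have the object's type and be unobstructed by other objects. A plan is a sequence of pick-n-places that fills all goals.

**Problem 1.** Find a plan that minimizes the largest number of objects held in buffers at the same time.

The optimum is MRB. The unlabeled and labeled problems of [1] are the cases of one type and of $n$ types. We write TB for the minimum *total* number of objects that visit a buffer. Clearly $\mathrm{MRB}\le\mathrm{TB}$, and $n+\mathrm{TB}$ pick-n-places suffice.

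Logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm.

### B. Dependency Graphs on Narrow Tabletops

The *dependency graph* joins each goal to the starts that overlap it. Number the poses $1,\dots,2n$ from left to right by their centers, breaking ties arbitrarily.

**Proposition II.1.** The numbers of two overlapping poses differ by less than $6w$.

*Proof.* The two poses, and all poses numbered between them, lie in a $2\times w$ rectangle. By area, this rectangle contains at most $8w/\pi$ starts and at most $8w/\pi$ goals. ∎

For a subset $Q$ of a finite row, a *cut* of $Q$ is a gap between two consecutive elements of which exactly one lies in $Q$. Let $\operatorname{cut}(Q)$ be the number of cuts. We use the following fact repeatedly:

> (P) The indicator of $Q$ is a signed sum of indicators of prefixes, one ending at each cut, possibly plus the indicator of the whole row.

## III. Structural Analysis

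### A. From Orderings of Poses to Plans

Our upper bounds use the following conversion.

**Lemma III.1.** Suppose the poses are listed so that each goal comes after all starts that overlap it. Suppose also that, in every initial part of the list, the starts of type $c$ outnumber the goals of type $c$ by at most $b_c\ge0$. Then $\mathrm{TB}\le\sum_c b_c$.

*Proof.* We may assume that $b_c$ is an integer and $b_c\le n_c$. For each type $c$, move the objects at its first $b_c$ starts to buffers.

Go through the other starts in list order, carrying the object at the $i$-th start of type $c$ to the $(i-b_c)$-th goal of type $c$. By hypothesis, this goal precedes that start in the list. Hence every start overlapping the goal has already been vacated.

Finally, fill the remaining goals from the buffers. ∎

### B. Erasing Words and Running Buffers

A *word* of dimension $D$ is a sequence $W=(u_1,\dots,u_N)$ of *letters* from $\{\pm e_1,\dots,\pm e_D\}\subset\mathbb Z^D$ with sum zero. For $Q\subseteq\{1,\dots,N\}$, put
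$$u(Q)=\sum_{p\in Q}u_p,\qquad \operatorname{cost}(Q)=\operatorname{cut}(Q)+\|u(Q)\|.$$

An *erasure* is a chain of sets that grows from $\emptyset$ to $\{1,\dots,N\}$ one position at a time. The *erasure number* $\operatorname{er}(W)$ is the minimum, over all erasures, of the largest cost in the chain.

**Lemma III.2.** Let $W$ have dimension $D$ and length $N$, and let $n\ge w^2N$. There is an instance of width $w$, with $n$ objects and at most $D+1$ types, such that
$$\mathrm{MRB}\ge \frac{w\,(\operatorname{er}(W)-1)}{16}.$$
If $w<2$, all centers are collinear and the dependency graph is a path.

*Proof.* We build the instance from *sites*. A site has $g$ starts and $g$ goals, where $g\in\{1,2\}$, and each of its goals overlaps each of its starts.

The types are $0,\dots,D$. A site for the letter $+e_c$ has starts of type $c$ and goals of type $0$. For $-e_c$, these types are exchanged. Since $W$ sums to zero, every type has equally many starts and goals. To reach exactly $n$ objects, we add sites with $g=1$ and only type $0$ at the right end.

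Consider a moment between operations, with $Z$ objects in buffers. Call a site *fresh* if none of its starts is vacated, *done* if all its goals are filled, and *open* otherwise. In a fresh or done site, vacated starts and filled goals are equally many. In an open site there are more vacated starts, because filling any of its goals requires vacating all its starts. Thus at most $Z$ sites are open.

Let $y\in\mathbb Z^D$ count the buffered objects of types $1,\dots,D$, so that $\|y\|\le Z$. Each entry equals the number of vacated starts minus the number of filled goals of that type. A site for $u_p$ therefore contributes $\alpha u_p$ to $y$, with $0\le\alpha\le g$. Here $\alpha=0$ if the site is fresh and $\alpha=g$ if it is done. The added sites contribute nothing.

*Case $w<2$.* Place starts and goals alternately on a line at spacing $3/4$, beginning with a start. Site $p$ consists of the $p$-th start and the $p$-th goal, and it represents $u_p$. The added sites continue the same row.

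Let $Q$ be the set of done sites among the first $N$. Then $\|u(Q)\|\le\|y\|+Z\le2Z$. If $p\in Q$ and $p+1\notin Q$ with $p<N$, then site $p+1$ is open, since its start overlaps goal $p$. Cuts of the two orientations alternate, so $\operatorname{cut}(Q)\le2Z+1$. Hence $\operatorname{cost}(Q)\le4Z+1$.

*Case $w\ge2$.* Let $q=\lfloor w/2\rfloor\ge w/4$. We use the dependency grid of [1]. Place poses on a square grid with spacing $3/4$, with $2q$ rows and $2qN$ columns, and with starts and goals in a checkerboard pattern. Poses of the same kind do not overlap, and the width used is $3q/2+1/4\le w$.

Group the poses into $2\times2$ sites, so $g=2$. Of two neighboring sites, each has a goal overlapping a start of the other. Thus a done site never neighbors a fresh one. Group the sites into $N$ consecutive $q\times q$ *blocks*, and let all sites of block $p$ represent $u_p$. This takes $2q^2N\le n$ objects.

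Let $Q$ be the set of blocks that contain a column of done sites, and let $\omega_p$ count the open sites of block $p$.

- If $p\in Q$, each row of the block without an open site is entirely done.
- If $p\notin Q$, each column of the block without an open site is entirely fresh.

The contribution of block $p$ to $y$ is therefore within $2q\omega_p$ of $2q^2u_p\mathbf 1[p\in Q]$. It follows that $2q^2\|u(Q)\|\le Z+2qZ$.

Now let $p\in Q$ and $p'\notin Q$ be consecutive blocks. If $\omega_{p'}<q$, then block $p'$ has a fresh column. Each of the $q$ rows then has an open site between this column and a done column of block $p$. In either case $\omega_p+\omega_{p'}\ge q$. Thus $\operatorname{cut}(Q)\le2Z/q$, and $\operatorname{cost}(Q)\le4Z/q$.

In both cases, $Q$ grows from empty to full during a plan, by at most one position per operation. Its cost is therefore at least $\operatorname{er}(W)$ at some moment, which gives the bound. ∎

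## IV. Lower and Upper Bounds on MRB

### A. MRB Lower Bounds

We construct a word with $S$ levels, each of which forces $\Omega(K)$ cuts on average. *Clock* coordinates prevent a level from being erased in short bursts. *Balance* coordinates force it to be erased in about $K$ places at once. All levels share only $O(K)$ coordinates. This is possible because pieces at finer levels are too small to cancel an imbalance cheaply, while coarser levels have too little total mass.

**Parameters.** Fix integers $h\ge0$, $S\ge1$ and $R\ge4$. Put $K=2^h$, and assume
$$R^K\ge SK. \tag{1}$$
Let $U=(h+1)4^S$. For $1\le i\le S$, define
$$a_i=SUR^i,\qquad \rho_i=4^{S-i},\qquad \lambda_i=\frac{Ka_i}{\rho_i}=SK(h+1)(4R)^i,$$
and let $T=\lambda_S$.

**Beads.** We first build a row of *beads*. Begin with $T$ beads called *ticks*. For each $i$, insert an *$i$-piece* after every $\lambda_i$-th tick. Pieces that follow the same tick are placed one after another in any order.

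An $i$-piece consists of $K$ consecutive *segments*, numbered $1,\dots,K$, each with $a_i$ beads. We say that these beads have *level* $i$. In all, there are $\rho_iT$ beads of level $i$.

**Coordinates.** There are $K$ clock coordinates, indexed by the residues modulo $K$. There is also a balance coordinate $(d,J,x)$ for each choice of:

- an integer $1\le d\le h$;
- one of the $K/2^d$ dyadic intervals $J\subseteq\{1,\dots,K\}$ of length $2^d$;
- a residue $x$ modulo $d$.

The dimension is $K+\sum_{d=1}^h dK/2^d=3K-h-2$.

**Vectors.** Each tick carries the vector $\sum_{i=1}^S\rho_i\,e_{i\bmod K}$. A bead in segment $v$ of an $i$-piece carries
$$-e_{i\bmod K}+\sum_{d=1}^h\pm\, e_{(d,\,J_d(v),\,i\bmod d)}.$$
Here $J_d(v)$ is the dyadic interval of length $2^d$ containing $v$. The sign is positive if $v$ lies in its left half and negative otherwise.

Every piece sums to zero in the balance coordinates, and the whole row sums to zero in the clock coordinates. Each vector has norm between $1$ and $U$.

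To obtain the word $W$, replace each bead by consecutive letters that sum to its vector, using as many letters as the vector's norm. The length is
$$N=T(h+2)\sum_i\rho_i\le TU=SK(h+1)^2(16R)^S. \tag{2}$$
For $h=0$, the word is simply a string of pluses interrupted periodically by runs of minuses, with $S$ different periods.

**An assumed cheap erasure.** Suppose that some erasure has all costs at most $r$, where
$$r<SK/128. \tag{3}$$

For a set $Q$ in this erasure, let $A$ be the set of beads whose letters all lie in $Q$. Write $u(A)$ for the sum of their vectors. Then
$$\operatorname{cut}(A)\le r,\qquad \|u(A)\|\le rU. \tag{4}$$
For the first inequality, choose one letter from each bead, outside $Q$ whenever possible. Restricting $Q$ to these letters gives $A$ and cannot increase the number of cuts. For the second, every partly erased bead contains a cut of $Q$, so $\|u(A)\|\le\|u(Q)\|+U\operatorname{cut}(Q)$.

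For $0<t<T$, let $A_t$ be one of these bead sets with exactly $t$ ticks. Let $A_t$ be empty for $t\le0$ and full for $t\ge T$. The sets $A_t$ are nested. Let $c_j(t)$ count the cuts of $A_t$ strictly inside $j$-pieces, and put $\bar c_j=T^{-1}\sum_t c_j(t)$. By (4),
$$\sum_{j=1}^S\bar c_j\le r. \tag{5}$$

For the next two lemmas, fix a level $i$ and an integer $t$. Put
$$\ell=\lambda_i/4,\qquad B=A_{t+\ell}\setminus A_t,\qquad \gamma_j=c_j(t)+c_j(t+\ell).$$
Let $b_j$ count the beads of level $j$ in $B$. The set $B$ has at most $\ell$ ticks. By (3) and (4),
$$\|u(B)\|\le2rU\le Ka_i/64. \tag{6}$$

The clock coordinates limit how much of level $i$ can lie in $B$.

**Lemma IV.1.** $b_i\le Ka_i/2$.

*Proof.* For a set $A$ of beads, let $f_j(A)$ be $\rho_j$ times its number of ticks, minus its number of beads of level $j$. On every prefix of the row, $f_j$ lies in $[0,Ka_j]$, and on the whole row it is zero. Applying (P) to $A_t$ and $A_{t+\ell}$ gives $|f_j(B)|\le2rKa_j$. Also, $f_j(B)\le\rho_j\ell$.

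The clock coordinate $i\bmod K$ of $u(B)$ equals the sum of $f_j(B)$ over $j\equiv i\pmod K$. Solve for $b_i$, using the first estimate for $j<i$ and the second for $j>i$:
$$b_i\le\ell\sum_{j\ge i}\rho_j+2rK\sum_{j\le i-K}a_j+\|u(B)\|.$$
Since $\ell\rho_i=Ka_i/4$, this gives
$$b_i\le Ka_i\Big(\frac13+\frac{8r}{3R^K}+\frac1{64}\Big).$$
By (1) and (3), the middle term is at most $1/48$. ∎

Erasing so few beads of level $i$ either splits many segments or creates an imbalance that other levels must cancel.

**Lemma IV.2.**
$$b_i\le3a_i\gamma_i+a_i\sum_{j<i}2^{j-i}\gamma_j+\sum_{j>i}(j-i)\,b_j+\frac{Ka_i}{64}.$$

*Proof.* Let $z_v$ count the beads of $B$ that lie in segment $v$ of some $i$-piece. Then $z\in\mathbb R^K$ and $\|z\|=b_i$. Let $\Pi$ be the map that subtracts from each entry of a vector the mean of its entries. We bound $\|\Pi z\|$ from both sides.

Write $z=z'+z''$, where $z'$ counts the beads of segments wholly in $B$. Any other segment meeting $B$ contains a cut of $A_t$ or $A_{t+\ell}$. Hence $\|z''\|\le a_i\gamma_i$.

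The nonzero entries of $z'$ are at least $a_i$. By Lemma IV.1, at least $K/2$ entries vanish, and each of these falls short of the mean by $\|z'\|/K$. Deviations from the mean sum to zero, so $\|\Pi z'\|\ge\|z'\|$. Since $\|\Pi z''\|\le2\|z''\|$, we obtain
$$\|\Pi z\|\ge b_i-3a_i\gamma_i. \tag{7}$$

For a dyadic interval $J$, let $\Delta_J$ be the sum of $z$ over its left half minus the sum over its right half. Let $E_d$ average a vector over each dyadic interval of length $2^d$. Then $\Pi z=\sum_{d=1}^h(E_{d-1}z-E_dz)$, and the $d$-th term has norm $\sum_{|J|=2^d}|\Delta_J|$. Thus
$$\|\Pi z\|\le\sum_{d=1}^h\ \sum_{|J|=2^d}|\Delta_J|. \tag{8}$$

The number $\Delta_J$ is exactly the contribution of level $i$ to coordinate $(d,J,i\bmod d)$ of $u(B)$. So the right side of (8) is at most $\|u(B)\|$ plus the norms of the contributions of the other levels to these coordinates. Level $j\ne i$ contributes for a given $d$ only if $d$ divides $i-j$, and hence only if $d\le|i-j|$.

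For $j>i$, the contribution therefore has norm at most $(j-i)b_j$.

For $j<i$, apply (P) to $A_t$ and $A_{t+\ell}$ within each $j$-piece. A whole piece contributes zero. For each $d$, a prefix of a piece contributes to at most one interval $J$, and by at most $2^{d-1}a_j$. The contribution of level $j$ therefore has norm at most
$$\gamma_j\,2^{i-j}a_j=\gamma_j\,(2/R)^{i-j}a_i\le2^{j-i}\gamma_j\,a_i.$$

Combining these estimates with (6), (7) and (8) proves the lemma. ∎

We now average over time and sum over the levels.

**Lemma IV.3.** Under (1), $\operatorname{er}(W)\ge SK/128$.

*Proof.* Otherwise, an erasure satisfying (3) exists. Fix $i$, and sum Lemma IV.2 over the fewer than $2T$ integers $t$ with $-\ell<t<T$.

Every bead belongs to $B$ for exactly $\ell$ of these integers. Hence the numbers $b_j$ sum to $\ell\rho_jT=4^{i-j}Ka_iT/4$. The numbers $\gamma_j$ sum to $2T\bar c_j$. Dividing by $a_iT$ and using $\sum_{x\ge1}x4^{-x}=4/9$, we get
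$$\frac K4\le6\bar c_i+2\sum_{j<i}2^{j-i}\bar c_j+\frac K9+\frac K{32}.$$
Therefore $K/10\le6\bar c_i+2\sum_{j<i}2^{j-i}\bar c_j$.

Summing over $i$ and applying (5) gives $SK/10\le8r$, which contradicts (3). ∎

It remains to choose the parameters.

**Theorem IV.1.** There are absolute constants $c_0,m_0>0$ with the following property. Let $k\ge2$ and $w\ge1$, and suppose that $m=n/(kw^2\log^2k)\ge m_0$. Then some instance of width $w$, with $n$ objects and at most $k$ types, has
$$\mathrm{MRB}\ge c_0\,kw\log m\cdot\min\Big\{1,\frac{k}{\log\log m}\Big\}.$$
In particular, two types in a single row, with a path as the dependency graph, can require $\Omega(\log n/\log\log n)$ running buffers.

*Proof.* Let $K=2^h$ be the largest power of two with $3K-1\le k$. Then $k/6<K\le k/2$, so $h+1\le\log k$. Set
$$R=4\big\lceil(\log m)^{1/K}\big\rceil,\qquad S=\Big\lfloor\frac{\log m}{\log(32R)}\Big\rfloor.$$
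We have $\log(32R)\le8+(\log\log m)/K$. For sufficiently large $m_0$, it follows that
$$S\ge256\qquad\text{and}\qquad S\ge\frac{\log m}{2\,(8+(\log\log m)/K)}.$$

Condition (1) holds because $R^K\ge4^K\log m\ge SK$. By (2) and $S\le2^S$,
$$N\le k\log^2k\cdot(32R)^S\le n/w^2.$$
The dimension of $W$ is at most $3K-2\le k-1$. Lemmas III.2 and IV.3 now give
$$\mathrm{MRB}\ge\frac w{16}\Big(\frac{SK}{128}-1\Big)\ge\frac{wSK}{4096},$$
which is the stated bound. ∎

The one-dimensional word also applies to the game of [7]. A *Dyck word* is a word over $\{+1,-1\}$ with sum zero and nonnegative prefix sums. A *re-pairing* repeatedly erases a plus together with a minus to its right, until nothing remains. Its *width* is the largest number of maximal intervals in the erased set at any step.

**Corollary IV.1.** There are arbitrarily long Dyck words all of whose re-pairings have width $\Omega(\log N/\log\log N)$, where $N$ is the length.

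*Proof.* Take $h=0$ and $R=S\ge4$. Each prefix of the bead row has sum $\sum_jf_j\ge0$, and the letters of a bead all have the same sign. So $W$ is a Dyck word.

Erasing the two letters of each pair in turn converts a re-pairing of width $x$ into an erasure with costs at most $2x+3$. Hence $2x+3\ge S/128$, whereas $\log N=O(S\log S)$ by (2). ∎

### B. Upper Bounds on Running and Total Buffers

With one type, the length of the tabletop does not matter.

**Proposition IV.1.** If $k=1$, then $\mathrm{TB}\le24w+1$. If also $w=1$, then $\mathrm{TB}=0$.

*Proof.* Choose a prefix of the left-to-right order that maximizes the number of starts minus the number of goals. Read the poses cyclically, beginning just after this prefix. Each initial part $Q$ of the reading has no more starts than goals, and has at most two cuts in the left-to-right order.

Before each goal, bring forward all overlapping starts that have not yet been listed. For any initial part of the new list there is a $Q$ such that the part contains all goals of $Q$ except possibly one, and each of its starts lies in $Q$ or overlaps a goal of $Q$. By Proposition II.1, the starts outside $Q$ are within $6w$ places of a cut. Lemma III.1 gives $\mathrm{TB}\le24w+1$.

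If $w=1$, the dependency graph is a bipartite interval graph, and hence a forest. With $s\ge1$ occupied starts and $s$ unfilled goals, fewer than $2s$ edges remain. Some unfilled goal therefore overlaps at most one occupied start. Move that object there, or any remaining object if the goal is unobstructed, and repeat. ∎

For several types, we halve the instance recursively by cutting it like a necklace. To control total buffers, we need all branches of the recursion to demand the same number of buffers of each type. We use the following form of Gromov's argument [9], [10], and include its proof.

**Lemma IV.4.** Let $d,H\ge1$, and let $F:(\mathbb S^d)^H\to\mathbb R^d$ be continuous. The edges of the complete binary tree of depth $H$ can be labeled by points of $\mathbb S^d$, with antipodal labels on sibling edges, so that $F$ has the same value on the label sequences of all root-to-leaf paths.

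*Proof.* Such labelings form a closed manifold $M\cong(\mathbb S^d)^{2^H-1}$. The automorphism group $\Gamma$ of the rooted tree has order $2^{2^H-1}$. It acts freely on $M$, since every nonidentity element exchanges two sibling edges.

Subtracting their mean from the $2^H$ values of $F$ gives an equivariant map from $M$ to
$$V=\Big\{y\in(\mathbb R^d)^{2^H}:\ \sum_\tau y_\tau=0\Big\}.$$
This is a section of the vector bundle $(M\times V)/\Gamma$ over $M/\Gamma$, whose rank equals $\dim M$.

Consider $F_0(x_1,\dots,x_H)=\sum_j\pi(x_j)$, where $\pi$ drops the last coordinate. Its equivariant map is a linear isomorphism applied to the projections of the labels on left edges. It vanishes exactly when all labels are poles. These zeros are nondegenerate and form a single orbit. The top Stiefel–Whitney class of the bundle is therefore nonzero, so every continuous section has a zero. ∎

**Theorem IV.2.** Every instance of width $w$, with $n$ objects and at most $k$ types, satisfies
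$$\mathrm{MRB}\le\mathrm{TB}\le3k(12w+1)(\log n+2).$$

*Proof.* Put $d=3k$, $H=\lfloor\log n\rfloor+2$ and $\eta=1/(4n)$. Represent pose $v$ by $I_v=[v-1,v]$, and let $\hat I_v$ be the union of all $I_{v'}$ with $|v'-v|\le6w$. For subsets of $[0,2n]$, we write $|\cdot|$ for Lebesgue measure and ignore null sets.

*The map.* A point $x\in\mathbb S^d$ divides $[0,2n]$ into $d+1$ consecutive intervals, whose lengths are $2n$ times the squares of its coordinates. Let $Y(x)$ be the union of the intervals that correspond to positive coordinates. This set varies continuously in measure, and $Y(-x)$ is its complement.

Given $x_1,\dots,x_H$, define
$$P_0=[0,2n],\qquad P_j=P_{j-1}\cap Y(x_j),\qquad P'_j=P_{j-1}\setminus P_j,$$
$$\psi_v=\min\Big\{1,\ \eta^{-1}\min_{1\le j\le H}|\hat I_v\setminus P'_j|\Big\}.$$
For each type $c$, let $F$ record three numbers:

- the measure of $P_H$ within the intervals of the starts of type $c$;
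- the corresponding measure for the goals of type $c$;
- the sum of $\psi_v$ over all poses of type $c$.

Apply Lemma IV.4 to $F$. Each tree node at depth $j$ receives a set $P_j$, which its children partition. Call the leaves *rounds*, numbered from left to right. Each round receives measure $n_c/2^H$ from the starts of type $c$, and the same from the goals. Its total measure is $2n/2^H<1$. Let $\Psi_c$ be the common value of the third number.

*The sum of the $\Psi_c$.* Fix a root-to-leaf path. It has at most $dH$ division points. If none is interior to $\hat I_v$, then $\hat I_v$ lies in one of $P'_1,\dots,P'_H,P_H$. It is too long to lie in $P_H$, so $\psi_v=0$. Each point is interior to at most $12w+1$ of the intervals $\hat I_v$. Hence
$$\sum_c\Psi_c\le dH(12w+1). \tag{9}$$

*The list.* The nodes whose sets miss less than $\eta$ of $\hat I_v$ form a path from the root. Call its last node the *home* of $v$. Say that $v$ is *active* in the rounds at or below its home, which are consecutive.

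If $v$ is active in round $\tau$, then $\psi_v=1$ on the path to $\tau$. Otherwise, the sibling of some node on that path would be the home of $v$ or an ancestor of it, which is impossible. So at most $\Psi_c$ poses of type $c$ are active in any round.

If poses $v$ and $v'$ overlap, Proposition II.1 shows that both homes miss less than $\eta$ of $I_v$. Their sets thus meet in positive measure, so one home is at or below the other. The two poses are therefore active in a common round.

Go through the rounds in order. In each, list first the starts that are active for the first time, and then the goals that are active for the last time. Every goal then follows all starts that overlap it.

*The excess.* Fix a type $c$ and a round $\tau$. Let $s^-$ and $g^-$ count the starts and goals of type $c$ whose active rounds all precede $\tau$. Let $s^0$ and $g^0$ count those active in $\tau$. In an initial part of the list that ends in round $\tau$, starts of type $c$ exceed goals by at most $s^-+s^0-g^-$.

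Every $I_v$ has less than $\eta$ of its measure outside the active rounds of $v$. Measuring the rounds before $\tau$ therefore gives
$$s^--\eta n\ \le\ (\tau-1)\,n_c/2^H\ \le\ g^-+g^0+\eta n.$$
The excess is thus at most $s^0+g^0+1/2$. Being an integer, it is at most $s^0+g^0\le\Psi_c$. Lemma III.1 and (9) complete the proof. ∎

If $n\ge(kw^2)^{1+\varepsilon}$, then the parameter $m$ of Theorem IV.1 lies between $n^{\varepsilon/(1+\varepsilon)}/\log^2n$ and $n$. The two theorems therefore combine as follows.

**Theorem IV.3.** Fix $\varepsilon>0$. Let $n$ be sufficiently large, and let $k\ge2$ and $w\ge1$ satisfy $n\ge(kw^2)^{1+\varepsilon}$. The worst-case values of MRB and TB are both
$$\Omega\Big(kw\log n\cdot\min\Big\{1,\frac k{\log\log n}\Big\}\Big)\quad\text{and}\quad O(kw\log n),$$
with constants depending only on $\varepsilon$. If also $k\ge\log\log n$, both are $\Theta(kw\log n)$.

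## V. Conclusion and Discussion

For interchangeable objects, the width of a tabletop bounds the storage needed to rearrange it. This guarantee does not extend even to two types in one row. In the range of Theorem IV.3 with $k\ge\log\log n$, recursive halving is optimal in the worst case up to a constant factor, for both running and total buffers.

The lower bounds are asymptotic, and the instances are very large. They also rely on the rules that temporary storage is external and that filled goals stay filled.

Two questions remain. For a fixed $k\ge2$ and a single row, the worst-case MRB lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and we do not know whether either bound is tight. In our construction, the loss comes entirely from condition (1). Also, Theorem IV.2 is an existence result. Can a plan with $O(kw\log n)$ total buffers be found in time polynomial in both $n$ and $k$?
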